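# Cheapest Paths with Few Negative Edges in Undirected Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Dinitz and Itzhak solve the single-source cheapest paths problem in a digraph by $k+2$ runs of Dijkstra, provided that every vertex has a cheapest path with at most $k$ negative edges. We ask whether the same parameter helps in an *undirected* graph with real edge costs and no negative cycle, where relaxation fails and weighted matching is used instead. We show that it does, up to a polylogarithmic factor. A hybrid of the Karp-Orlin and Edmonds algorithms solves the problem in time $O((k+1)m\log^5 m)$ on a connected graph with $n$ vertices and $m$ edges, however many edges are negative.

In addition, the algorithm finds a minimum mean cycle in an undirected or bidirected graph in time $O(nm\log^5 m)$. This improves the known strongly polynomial bound by a factor of $n$, up to logarithms. Both bounds are deterministic and count arithmetic operations at unit cost.

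## 1 Introduction

The Bellman-Ford-Dijkstra algorithm (BFD) of Dinitz and Itzhak [5] pays only for the negative edges that lie on a single cheapest path. If every vertex has a cheapest path from the source with at most $k$ negative edges, then $k+2$ Dijkstra scans suffice. BFD has become a standard subroutine in fast algorithms for digraphs with negative costs [4, 7, 12].

The motivating example in [5] is a road map in which a driver gives discounts for attractions, so that some edges become negative. Suppose that a discounted road is a *two-way* road, and that a route may use it only once. Does a small $k$ still make the problem easy?

In what follows, $G=(V,E,c)$ is a connected undirected graph with $n$ vertices, $m$ edges, real costs and a source $s$. Paths and cycles are simple. We call $G$ *conservative* if it has no negative cycle. We write $opt(v)$ for the cost of a cheapest path from $s$ to $v$, and $neg(v)$ for the least number of negative edges on such a path. We set $k=\max_v neg(v)$.

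BFD does not apply to $G$, since the two directions of a negative edge form a negative directed cycle. Forbidding immediate U-turns does not help. If an edge $sb$ costs $-2$ and $b$ lies on a triangle $bxy$ of unit edges, then the walk $s,b,x,y,b,s$ costs $-1$, although the graph is conservative. In general, a prefix of a cheapest path need not even be cheapest. The structure of undirected distances is that of non-bipartite matching; see Sebő [19].

Accordingly, the known algorithms come from weighted matching. For real costs, the bound is $O(n(m+n\log n))$ [9, 10]. For integer costs of magnitude at most $W$, there are also the bounds $\tilde O(m\sqrt n\log W)$ and $\tilde O(Wn^\omega)$ [10]. Related algorithms for skew-symmetric graphs appear in [11]. One can exploit a small $k$ by orienting the negative edges at random and running BFD, but a given path then survives with probability as low as $2^{-k}$. We know of no earlier bound that is near-linear in $m$ and polynomial in $k$.

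This paper shows that *in a conservative undirected graph, all values $opt(v)$, together with a representation of the cheapest paths, can be found in time $O((k+1)m\log^5 m)$* (Theorem 2.10). The value of $k$ need not be known, and it may be replaced by the degree-weighted average of $neg(v)$. This improves the bound for real costs whenever $k=o(n/\log^5 n)$. It improves the scaling bound whenever $k$ is below $\sqrt n$ by a suitable polylogarithmic factor.

The algorithm is a hybrid, which we call Karp-Orlin-Edmonds (KOE). As in the parametric algorithms for digraphs [14, 20], we add a toll $\lambda$ to every negative edge and lower it to zero. Each label is a linear function of $\lambda$ whose integer slope only grows, so it changes at most $k$ times. The difficulty is to maintain Edmonds' blossoms [6] meanwhile, since their nesting may change while no label does. We keep the nesting implicit, and express optimality by inequalities along the paths of a single tree. When one of them becomes tight, two odd cycles exchange a segment. The main point is that the exchange preserves the ancestor relation among the vertices whose labels stay the same. Hence all the work can be charged to increases of slopes.

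The static ingredients are known. Our ears are a form of Lovász's ear decomposition [15], and our paths are encoded as in Gabow [8]. Our keys are the tenacities of Micali and Vazirani [16], and ordering blossoms by them corresponds to the shrinking procedure used in [10]. What is new is maintaining this structure as $\lambda$ moves.

In addition, we consider minimum mean cycles. For digraphs, Karp [13] gave the bound $O(nm)$. For undirected graphs [2], and more generally for bidirected ones, the best strongly polynomial algorithm that we know is that of Babenko and Karzanov [1]. It solves $O(n)$ weighted 2-factor problems, in total time $O(n^2\min\{n^2,m\log n\})$, or $O(n^2(m+n\log n))$ using [9]. A single run of KOE takes time $O(nm\log^5 m)$ (Theorem 3.1). For small integer costs, binary search with a scaling algorithm remains faster.

Our bounds count comparisons, additions, subtractions, and multiplications and divisions by small integers at unit cost. Deterministic tie-breaking uses auxiliary integers of $O(m\log m)$ bits. Random integers of $O(\log m)$ bits may be used instead, with failure probability below $1/m$ (Lemma 2.9).

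## 2 Hybrid Karp-Orlin-Edmonds Algorithm

### 2.1 Algorithm

We state the algorithm for alternating paths, and return to $G$ in Section 2.4.

An *instance* is a loopless multigraph $H$ with a root $r$ and a matching $M$ that covers all vertices except $r$. The mate of $v$ is denoted by $v'$. Matched edges cost zero. The other edges are called *free*, and their number is $\mu$. A free edge $e$ costs
$$c_\lambda(e)=c(e)+\lambda\,\nu(e),\qquad \nu(e)\in\{0,1\},$$
where $c(e)\ge0$ whenever $\nu(e)=0$. Both $c_\lambda$ and $\nu$ extend to paths and cycles by summation.

An *alternating path* is either trivial, or alternates between free and matched edges, beginning with a free edge and ending with a matched one. It starts at $r$ unless stated otherwise. We assume that there is an alternating path to every vertex, so $H$ has $O(\mu)$ vertices.

Let $\lambda^*$ be the least $\lambda\ge0$ for which no alternating cycle is negative. The goal is to find $\lambda^*$ and the cheapest alternating paths at $\lambda^*$.

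**Ears.** An *ear* is a sequence
$$(e_0,b_1,e_1,\ldots,b_p,e_p),\qquad p\ge0,$$
where the $b_i$ are vertices other than $r$, and $e_i=y_ix_{i+1}$ is a free edge, oriented from its tail $y_i$ to its head $x_{i+1}$. The ear *owns* the edges $e_i$ and the vertices $b_i,b_i'$. Its reverse $(e_p,b_p',\ldots,b_1',e_0)$, with all edges reversed, is regarded as the same ear.

Consider a set of ears in which every free edge and every vertex other than $r$ is owned exactly once. An order of these ears is *proper* if the following process goes through. Initially, every vertex forms a *block* and is its *base*. When an ear is processed, we require that:

- $b_i'$ is the base of a block $A_{2i-1}$ containing $x_i$, for $1\le i\le p$;
- $b_i$ is the base of a block $A_{2i}$ containing $y_i$, for $1\le i\le p$;
- $y_0$ and $x_{p+1}$ lie in one further block $A_0$, called the *root block* of the ear.

Then $A_0,\ldots,A_{2p}$ are merged into one block, whose base is that of $A_0$. Thus blocks are blossoms, and an ear with $p=0$ is just an edge inside a block. A set of ears having a proper order is an *ear system*. The algorithm stores neither an order nor the blocks.

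**The tree.** For the vertices of an ear, define
$$e(b_i)=e_{i-1},\quad \pi(b_i)=y_{i-1},\quad \sigma(b_i)=x_i,$$
$$e(b_i')=e_i,\quad \pi(b_i')=x_{i+1},\quad \sigma(b_i')=y_i.$$
So $e(v)$ joins $\pi(v)$ and $\sigma(v)$. By Lemma 2.1 below, the parent pointers $\pi$ form a tree $T$ rooted at $r$, in which $\sigma(v)$ is a descendant of $v'$. Every vertex counts as its own ancestor and descendant.

Let $desc(v)$ be the set of descendants of $v$. Let $T[x,y]$ be the set of vertices whose parent edges form the tree path between $x$ and $y$. Equivalently, these are the ancestors of exactly one of $x,y$.

**Labels and keys.** For an ancestor $a$ of $v$, we define a path $P_{a,v}$ in $H$. It is trivial if $v=a$. Otherwise, it consists of $P_{a,\pi(v)}$, the edge $e(v)$, the reverse of $P_{v',\sigma(v)}$, and the edge $v'v$.

We write $P_v=P_{r,v}$. The *label* $d(v)=c_\lambda(P_v)$ is stored as a linear function of $\lambda$; its slope is $\nu(P_v)$. The *keys* of a vertex $v\ne r$ and of a free edge $e=xy$ are
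$$t(v)=d(v)+d(v'),\qquad t(e)=d(x)+d(y)+c_\lambda(e).$$
By the definition of the paths,
$$d(v)-d(\pi(v))=c_\lambda(e(v))+d(\sigma(v))-d(v'),\quad\text{that is,}\quad t(v)=t(e(v)).\tag{1}$$
Hence all vertices and edges owned by an ear $Q$ have the same key, denoted by $t(Q)$.

An ear system is *optimal at $\lambda$* if, at that value,
$$t(b)\le t(e)\quad\text{for every free edge } e=xy \text{ and every } b\in T[x,y].\tag{2}$$
The values of $\lambda$ satisfying (2) form a closed interval.

An instance is *tie-free* if, whenever an ear system is optimal at some $\lambda$, at most one pair of its ears have equal keys at $\lambda$. We assume this until Section 2.4.

**The exchange.** At the left endpoint of the interval of optimality, some inequality $t(b)\le t(e)$ is tight and fails for smaller $\lambda$. Let $C=(e_0,b_1,\ldots,b_p,e_p)$ own $b$, and let $Q=(f_0,a_1,\ldots,a_q,f_q)$ own $e$.

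Process the ears in the order of their keys at this endpoint, with $C$ before $Q$. Let $C$ merge $A_0,\ldots,A_{2p}$ into a block $B$. Let $u$ be the tail of $f_0$, and $w$ the head of $f_q$. We will show that, after reversing $C$ or $Q$ if needed, one of four cases holds. The first three define new ears $Q^*,C^*$ and a vertex set $S$, where $desc$ refers to the *new* tree.

*Case 1:* $u\in A_{2j}$ and $w\in A_{2i}$, with $0\le i<j$. Then $S=desc(b_j')$ and
$$Q^*=(e_i,b_{i+1},\ldots,b_j,\,Q),\qquad C^*=(e_0,\ldots,b_i,\,e_j,\ldots,e_p).$$
If $i=0$, then $C^*$ begins with $e_j$.

*Case 2:* $u\in A_{2i}$ and $w\in A_{2j-1}$, with $1\le i<j$. Then $S=desc(b_i')\cup desc(b_j)$ and
$$Q^*=(e_0,\ldots,b_i,\,Q,\,b_j,\ldots,e_p),\qquad C^*=(e_i,\ldots,e_{j-1}).$$

*Case 3:* the base of $B$ is $a_l$, and the tail of $f_l$ lies in $A_{2j}$, with $j\ge1$. Then $S=desc(b_j')\setminus desc(a_l')$ and
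$$Q^*=(f_0,\ldots,a_l,\,e_0,\ldots,b_j,\,f_l,\ldots,f_q),\qquad C^*=(e_j,\ldots,e_p).$$

*Case 4:* $u\in A_{2i}$ and $w\in A_{2j-1}$, with $1\le j\le i$. In this case, an alternating cycle is about to become negative.

Algorithm KOE is as follows.

```
Pivot(C, Q)
    δ ← t(Q) − t(C)
    replace C and Q by Q* and C*
    add δ to the label of every vertex in S
    while (t(v) ≠ t(e(v)) as functions, for some v) do
        choose such a v with the least value of t(v) at λ
        γ ← t(e(v)) − t(v)
        add γ to the label of every vertex in desc(v)

Karp-Orlin-Edmonds(H)
    choose λ > 0 such that all costs c_λ are non-negative
    find an ear system optimal at λ             /* Lemma 2.3 */
    repeat
        λ ← the left endpoint of the interval given by (2)
        if (λ ≤ 0) return(0, the ear system)
        find the ears C, Q and their case
        if (Case 4) return(λ, the ear system, the cycle of Lemma 2.4)
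        Pivot(C, Q)
```

### 2.2 Analysis

The *links* of an ear are the sets $T[x_i,b_i']$ and $T[y_i,b_i]$, $1\le i\le p$, and the set $T[y_0,x_{p+1}]$. There is one link for each block merged by the ear. We write $C\prec Q$ if $C$ owns a vertex in a link of $Q$. The *increment* of $v$ is $d(v)-d(\pi(v))$.

**Lemma 2.1** *The following holds for any ear system.*

1. *$T$ is a spanning tree rooted at $r$. At every stage of a proper order, the blocks are the components formed by the parent edges of the vertices owned by the processed ears. The base of a block is its top vertex.*
2. *An order is proper if and only if $C$ precedes $Q$ whenever $C\prec Q$.*
3. *If a block $A$ has base $a$ and $v\in A$, then $P_{a,v}$ is an alternating path from $a$ to $v$ inside $A$, whose free edges belong to processed ears. In particular, $P_v$ is an alternating path, and $P_a$ meets $A$ only at $a$.*
4. *Equations (1) for the vertices of an initial segment of a proper order determine the increments of these vertices.*
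5. *The system is optimal at $\lambda$ if and only if the keys at $\lambda$ are non-decreasing along some proper order.*

**Proof:** 1. Processing an ear hangs $A_2,A_4,\ldots,A_{2p}$ in a chain below $y_0\in A_0$. It also hangs $A_{2p-1},\ldots,A_3,A_1$ in a chain below $x_{p+1}\in A_0$. At the end, $r$ is the only base.

2\. By item 1, the ends of a link lie in one block exactly when all owners of its vertices have been processed. This gives necessity. For sufficiency, note that $b_i$ and $b_i'$ remain bases until their ear is processed. It remains to see that $A_0$ differs from their blocks. This holds because, in $T$, the vertex $y_0$ is a proper ancestor of every $b_i$, and $x_{p+1}$ is a proper ancestor of every $b_i'$.

3\. We use induction along a proper order, which also shows that the paths are well defined. Let $v\in A_{2i}$, $i\ge1$. Then $P_{a,v}$ consists of $P_{a,y_0}$, the edge $e_0$, the reverse of $P_{b_1',x_1}$, the edge $b_1'b_1$, the path $P_{b_1,y_1}$, and so on, ending with $P_{b_i,v}$. These sub-paths lie in the disjoint blocks $A_0,A_1,\ldots,A_{2i}$, so the result is simple and alternating. The odd blocks are symmetric. Finally, for $v\in A\setminus\{a\}$, the simple path $P_v$ extends $P_a$, so $v\notin P_a$.

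4\. The difference $d(\sigma(v))-d(v')$ in (1) is the sum of the increments over a link, whose vertices belong to earlier ears.

5\. By the two chains of item 1, for an edge $xy$ of $Q$, the set $T[x,y]$ is a union of links of $Q$ and vertices owned by $Q$. Every link occurs for the first or the last edge of $Q$. Hence (2) says that $t(C)\le t(Q)$ whenever $C\prec Q$. Now apply item 2, breaking ties according to any proper order. □

**Lemma 2.2** *If an ear system is optimal at $\lambda$, then under $c_\lambda$ no alternating cycle is negative, and every $P_v$ is a cheapest alternating path.*

**Proof:** Consider an alternating path $r=v_0,f_1,v_1',v_1,\ldots,f_q,v_q',v_q$. By the definition of the keys, its cost is
$$d(v_q)+\sum_{i=1}^q t(f_i)-\sum_{i=1}^q t(v_i).$$
So it suffices to show that, for every real $\theta$, at least as many of the $t(f_i)$ as of the $t(v_i)$ exceed $\theta$.

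Take a proper order sorted by keys, and process the ears with keys at most $\theta$. Call an index $i$ *high* if $i=0$ or $t(v_i)>\theta$. Let $i<j$ be consecutive high indices. Then $v_i$ and $v_j'$ are distinct bases, so the sub-path between them has an edge joining two blocks. Its matched edges belong to processed ears, and hence lie inside blocks. The same holds for free edges with keys at most $\theta$. Therefore, the sub-path contains a free edge with key above $\theta$. These sub-paths are edge-disjoint, and the claim follows.

An alternating cycle costs $\sum t(f_i)-\sum t(v_i)$, and the same argument applies cyclically. If there is only one high index $i$, we use the sub-path going around from $v_i$ to $v_i'$. □

The initialization is a single search of Edmonds' algorithm [6]. We recall it in the present notation.

**Lemma 2.3** *If all costs $c_\lambda$ are non-negative, an ear system optimal at $\lambda$ can be found in time $O(\mu\log\mu)$.*

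**Proof:** All comparisons are made at the given $\lambda$. At first only $r$ is labeled. The bases of the labeled blocks will be $r$ and the labeled vertices with unlabeled mates. We repeatedly execute an available step with the least time $\tau$. There are two kinds of steps, for a free edge $e=yx$ with $y$ labeled.

- *Grow,* if $x$ and $x'$ are unlabeled. Its time is $\tau=d(y)+c_\lambda(e)$. Give $x'$ this label, and set $\pi(x')=y$ and $e(x')=e$.
- *Shrink,* if $x$ is labeled and lies in another block. Its time is $\tau=t(e)/2$. Let $b_1,\ldots,b_i$ be the bases in $T[y,x]$ above $y$, listed downwards. Let $a_1,\ldots,a_j$ be those above $x$, listed upwards. Form the ear
$$(e(b_1),b_1,\ldots,e(b_i),b_i,\,e,\,a_1',e(a_1),\ldots,a_j',e(a_j)).$$
For each of these bases $b$, set $d(b')=t(e)-d(b)$.

We maintain three invariants, where $\tau$ is the time of the last step:

(i) every available step has time at least $\tau$;

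(ii) every labeled base has label at most $\tau$;

(iii) $d(y)+c_\lambda(yb')\ge d(b)$ for every labeled base $b\neq r$ and every free edge $yb'$ with $y$ labeled.

By (ii), every new label is at least $\tau$. Invariant (iii) holds for a new $y$ since costs are non-negative. It holds for a new base $b$ since $yb'$ offered a grow step.

Now let a free edge join a newly labeled $v$ to a labeled $y$. We claim that its key is at least $2\tau$. This is clear if $y$ is new too. Otherwise, after a grow step it holds because the edge offered a grow step, and after a shrink step it follows from (iii). Thus all invariants are kept.

So the ears are formed in a proper order, with non-decreasing keys. Moreover, an edge whose ends first share a block at time $\tau$ has key at least $2\tau$.

When no step is available, every free edge leaving a labeled block leads to the unlabeled mate of a base. By induction along an alternating path, it enters each labeled block through its base, and each of its matched edges leads to a labeled vertex. Hence all vertices are labeled, and there is a single block. Make each unused free edge an ear with $p=0$. The system is optimal by Lemma 2.1(5).

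A heap and a union-find structure give the time bound. The bases of a shrink step are found by climbing alternately from $x$ and $y$. □

In the next two statements, $\lambda_1>0$ is the left endpoint found by KOE, and $C,Q$ are its ears. The function $\delta=t(Q)-t(C)$ vanishes at $\lambda_1$ and has a positive integer slope. In particular, $C\ne Q$, so $C\prec Q$. Since the instance is tie-free, all other keys are distinct at $\lambda_1$. We fix the proper order sorted by these keys. In it, $C$ immediately precedes $Q$.

**Lemma 2.4** *Up to reversals, one of Cases 1–4 holds. In Case 4, there is an alternating cycle of cost $\delta$.*

**Proof:** Some link of $Q$ contains a vertex of $C$, so the block of this link is $B$. The ends of the link lie in different blocks $A_\alpha,A_\beta$, since otherwise it would contain no vertex of $C$. Reversing $C$ changes the parity of every non-zero index.

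If $B$ is not the root block of $Q$, then by reversing $Q$ we may assume that its base is $a_l$. The link joins $a_l\in A_0$ to the tail of $f_l$, whose index we make even. This is Case 3.

Otherwise, the link joins $u$ and $w$. If one index is zero, or the two have the same parity, we make both even and obtain Case 1. If not, we orient $Q$ so that $u$ has the even index, and obtain Case 2 or Case 4.

In Case 4, let $x$ be the head of $f_0$. Starting at $w$, follow the reverse of $P_{b_j',w}$, the edge $b_j'b_j$, the path $P_{b_j,u}$, the edge $f_0$, and the reverse of $P_{w,x}$. The first of these paths lies in $A_{2j-1}$, the second in $A_{2j}\cup\dots\cup A_{2i}$, and the third meets $B$ only at $w$. So this is an alternating cycle. Its cost is
$$\big(d(w)-d(b_j')\big)+\big(d(u)-d(b_j)\big)+c_\lambda(f_0)+\big(d(x)-d(w)\big)=t(f_0)-t(b_j)=\delta.\qquad\Box$$

**Proposition 2.5** *In Cases 1–3, Pivot produces an ear system together with its labels. This system is optimal on $[\lambda_1-\eta,\lambda_1]$ for some $\eta>0$. Every function added to a label during Pivot has a positive integer slope.*

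**Proof:** *The new order is proper.* Replace $C,Q$ by $Q^*,C^*$, in this order. The blocks of $Q$ other than $B$ exist before $C$ is processed, and are disjoint from $B$. So the requirements need checking only at the places where the sequences were cut.

In Case 1, the root block of $Q^*$ is $A_{2i}$, which contains $y_i$ and $w$. The edge following $b_j$ has its tail $u$ in $A_{2j}$. The resulting block contains $y_j$. It has base $b_i$ if $i\ge1$, and it contains $x_{p+1}$ if $i=0$. This is what $C^*$ requires.

In Case 2, the requirements for $Q^*$ are exactly $u\in A_{2i}$ and $w\in A_{2j-1}$. The resulting block contains both ends $y_i,x_j$ of $C^*$.

In Case 3, the edge following $a_l$ has its tail $y_0$ in $A_0$, whose base is $a_l$. The edge following $b_j$ has its tail in $A_{2j}$. The resulting block contains both ends $y_j,x_{p+1}$ of $C^*$.

In every case, $Q^*$ and $C^*$ together form the same block $D$, with the same base, as $C$ and $Q$ did. Hence all later ears merge the same blocks as before.

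*The new system is optimal.* At $\lambda_1$, all vertices and edges of $C$ and $Q$ have the same key. So the old label values at $\lambda_1$ satisfy the new equations (1). By Lemma 2.1(4), no label changes its value at $\lambda_1$.

The pointers $e,\pi,\sigma$ change only at the vertices in the table below. The set $S\cap D$ is read off the two chains of $Q^*$; the other blocks of $C^*$ do not hang below it.

| Case | Changed pointers | $S\cap D$ |
|---|---|---|
| 1 | $b_j'$, and $b_i'$ if $i\ge1$ | $A_{2i+1}\cup A_{2i+3}\cup\dots\cup A_{2j-1}$ |
| 2 | $b_i'$, $b_j$ | $(A_1\cup A_3\cup\dots\cup A_{2i-1})\cup(A_{2j}\cup A_{2j+2}\cup\dots\cup A_{2p})$ |
| 3 | $b_j'$, $a_l'$ | $A_1\cup A_3\cup\dots\cup A_{2j-1}$ |

Each free or matched edge that moves from $C$ to $Q^*$ has exactly one end in $S$. The other edges of $C$ and $Q$ have none. Therefore, once $\delta$ is added on $S$, everything owned by $Q^*$ has the old key $t(Q)$, and everything owned by $C^*$ has the old key $t(C)$.

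Up to this point, increments have changed only at vertices in the table. So (1) now holds for all ears up to and including $C^*$. By Lemma 2.1(4), the current labels on $D$ differ from the true new labels by a common function. Hence $t(Q^*)-t(C^*)=\delta$ in the new system.

Just below $\lambda_1$ we have $\delta<0$, and all other keys keep their strict order. By Lemma 2.1(5), the new system is optimal there and at $\lambda_1$.

*The loop.* Adding a function on $desc(v)$ changes only the increment of $v$. So an iteration restores (1) at $v$, and can disturb it only in later ears. The loop follows our proper order. Thus it handles each vertex at most once, when all increments in earlier ears are final, and it ends with the true labels.

Consider an iteration for $v$, and denote the paths of the new system by $P^*$. The increment of $v$ is still the old one. Hence
$$\gamma=c_\lambda(P^*_{v',\sigma(v)})-c_\lambda(P_{v',\sigma(v)}),$$
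and $\gamma(\lambda_1)=0$. Both paths lie in the block $A$ with base $v'$ that is merged by the ear of $v$. This block is the same in both systems.

By Lemma 2.1(3), the path $P^*_{v'}$ meets $A$ only at $v'$. So $P^*_{v'}$ followed by the old path $P_{v',\sigma(v)}$ is an alternating path to $\sigma(v)$. By Lemma 2.2, just below $\lambda_1$ it is no cheaper than $P^*_{\sigma(v)}$. Thus $\gamma\le0$ there. Since $\gamma$ is not identically zero, its slope is a positive integer. □

Let $h(v)$ be the maximum of $\nu(P)$, over all $\lambda>\lambda^*$ and all cheapest alternating paths $P$ to $v$ under $c_\lambda$.

**Theorem 2.6** *On a tie-free instance, KOE returns $\lambda^*$ and an ear system optimal at $\lambda^*$. If $\lambda^*>0$, it also returns an alternating cycle $K$ with $c_{\lambda^*}(K)=0$ and $\nu(K)>0$. After the initialization, the label of $v$ is changed at most $h(v)$ times.*

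**Proof:** After each pivot, $P_v$ is cheapest at some $\lambda>\lambda^*$, by Proposition 2.5 and Lemma 2.2. So the slope of $d(v)$ is at most $h(v)$. It is non-negative initially, and each change raises it by at least one. Since $S\ne\emptyset$, every pivot changes some label, and KOE stops.

If it stops with $\lambda\le0$, then the system is optimal at $0$, so $\lambda^*=0$. If it stops in Case 4 at $\lambda_1$, then no alternating cycle is negative at $\lambda_1$, while the cycle of Lemma 2.4 is negative below it. So $\lambda^*=\lambda_1$. □

### 2.3 Running Time

There may be $\Theta(\mu^2)$ inequalities in (2), so we cannot list them. The next lemma shows that a pivot disturbs the tree only where it changes labels. Let $X$ be the set of vertices whose labels are changed by a pivot.

**Lemma 2.7** *In the new tree, at most one vertex outside $X$ has its parent in $X$. Every vertex outside $X\cup\{r\}$ has the same nearest proper ancestor outside $X$ in the old and new trees.*

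**Proof:** The set $X$ is the union of $S$ and of full subtrees of the new tree. So it is closed under taking children, except possibly for the child $a_l'$ in Case 3. This proves the first statement. It also proves the second one for all vertices whose parents do not change. By the table, two vertices remain to be checked.

Suppose that $b_i'\notin X$ in Case 1. Its new parent $x_{j+1}$ is outside $X$. In the old tree, all vertices strictly between $b_i'$ and $x_{j+1}$ belong to $S$.

Suppose that $a_l'\notin X$ in Case 3. Its new ancestors lie in $S$ up to $b_j'$. The next one is the head of $f_l$, which is the old parent of $a_l'$. That vertex is not in $S$. Nor is it in any of the other subtrees forming $X$, since such a subtree would contain $a_l'$. □

We use two known data structures.

- *List labeling* [3]. In a list of $O(\mu)$ items under insertions and deletions, one can maintain increasing integer positions in a range of size $\mu^{O(1)}$. The amortized time and number of position changes per operation are $O(\log\mu)$.
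- *Dynamic envelopes* [18]. The upper or lower envelope of $O(\mu)$ lines can be maintained in a balanced search tree, in time $O(\log^2\mu)$ per insertion or deletion of a line.

**Theorem 2.8** *On a tie-free instance, KOE can be implemented to run in time*
$$O\Big(\sum_v \deg_H(v)\,(h(v)+1)\,\log^5\mu\Big).$$

**Proof:** *The tree.* We keep child lists of $T$, and a list of tokens describing a depth-first traversal. A vertex contributes an opening token, then a token for each incident free edge, then the tokens of its subtrees, and then a closing token. The tokens get positions by list labeling, so an ancestor test takes constant time.

After a pivot, we delete the tokens of the vertices in $X$. By Lemma 2.7, the remaining list correctly describes the ancestor relation outside $X$. If some vertex $a\notin X$ has its new parent in $X$, then its ancestors in $X$ form a path directly above it. We insert their tokens around those of $a$, going upwards. The other vertices of $X$ are inserted as leaves, going downwards. Thus a label change at $v$ accounts for $O(\deg_H(v)\log\mu)$ changes of positions and keys, amortized.

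*The next value of $\lambda$.* Represent a vertex $b\ne r$ by the point $(o,z)$ of its opening and closing positions. Let the two tokens of a free edge $xy$ have positions $i<j$. Then $b\in T[x,y]$ if and only if
$$o<i<z<j\qquad\text{or}\qquad i<o<j<z.$$
So each edge corresponds to two rectangles. Call a product of two dyadic intervals a *box*. Each rectangle is a disjoint union of $O(\log^2\mu)$ boxes, and we register the edge in these boxes. Each point lies in $O(\log^2\mu)$ boxes, and we register the vertex in all of them. The boxes in use are kept in a search tree.

Condition (2) now says that in every box, the upper envelope of the vertex keys is at most the lower envelope of the edge keys. We maintain both envelopes. The second minus the first is concave, and is non-negative at the current $\lambda$. So the least $\lambda$ at which it is non-negative, and the responsible pair $(b,e)$, are found by binary search over the breakpoints of each envelope. This takes time $O(\log^2\mu)$.

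We recompute this value for all modified boxes at the end of a pivot, and keep the boxes in a heap. The maximum is the next value of $\lambda$. A change of a position or a key thus costs $O(\log^4\mu)$.

*The pivot.* Each ear is stored in a balanced tree supporting splitting, concatenation and reversal. This also identifies the owners of $b$ and $e$.

Consider a vertex in the block formed by an ear. It lies in $A_{2i}$, $i\ge1$, exactly when $b_i$ is the last of $b_1,\ldots,b_p$ that is its ancestor. The odd blocks are symmetric, and otherwise it lies in $A_0$. By binary search, we locate $b$ among the blocks of $Q$, and then the ends of its link among the blocks of $C$. So the case is recognized and the ears are exchanged in time $O(\log^2\mu)$.

The vertices violating (1) are kept in a heap. A free edge is $e(v)$ for at most two vertices, so a label change at $v$ requires rechecking $O(\deg_H(v))$ equations. In Case 3, the subtree of $a_l'$ is skipped when traversing $S$.

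Altogether, a label change at $v$ costs $O(\deg_H(v)\log^5\mu)$ amortized time, and the initial construction costs $O(\mu\log^5\mu)$. Theorem 2.6 completes the proof. □

### 2.4 Breaking Ties and Returning to Undirected Graphs

We replace the costs by
$$\hat c(e)=c(e)+\varepsilon\big(\rho(e)+\Lambda\,\nu(e)\big),$$
where the $\rho(e)$ are positive integers with sum less than $\Lambda$. For small $\varepsilon>0$, a cheapest path under $\hat c$ is cheapest under $c$, and has the least $\nu$ among such paths. All computations of KOE are linear in the costs. So $\varepsilon$ is handled symbolically, by pairs of numbers compared lexicographically.

**Lemma 2.9** *Let $\varepsilon>0$ be sufficiently small.*

1. *Let $N=20\mu$ and $\Lambda=N^{\mu+1}$, and let $\rho=N^i$ on the $i$th free edge. Then the perturbed instance is tie-free.*
2. *Let $R=(2\mu+2)^{14}$ and $\Lambda=\mu R+1$, and let the $\rho(e)$ be independent and uniform in $\{1,\ldots,R\}$. Then it is tie-free with probability greater than $1-1/\mu$.*

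**Proof:** For an ear $Q$ with first edge $e_0=y_0x_1$, let $\chi_Q$ be the sum of the incidence vectors of $P_{y_0}$, $P_{x_1}$ and $e_0$, on the free edges. Then $t(Q)=\langle\chi_Q,\hat c+\lambda\nu\rangle$.

Fix a proper order, and let $a$ be the base of the block formed by $Q$. The path $P_a$ is counted twice in $\chi_Q$. The paths $P_{a,y_0}$ and $P_{a,x_1}$ use only $e_1,\ldots,e_p$ and free edges of earlier ears. So $\chi_Q$ is odd on $e_0$, and even on all edges of later ears. Hence the vectors $\chi_Q$ are linearly independent modulo 2, and therefore over the rationals.

Suppose that two different pairs of ears have equal keys at $\lambda$. Let $\xi$ and $\zeta$ be the differences of their vectors; these are linearly independent. Set $\psi=\xi$ if $\langle\xi,\nu\rangle=0$, and set $\psi=\langle\zeta,\nu\rangle\xi-\langle\xi,\nu\rangle\zeta$ otherwise. Then $\psi$ is a non-zero integer vector with entries of magnitude at most $18\mu$, and
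$$\langle\psi,\hat c\rangle=0.\tag{3}$$

1\. Let $i$ be the first index with $\psi_i\ne0$. The coefficient of $\varepsilon$ in (3) is not divisible by $N^{i+1}$, so it is non-zero. There are finitely many possible $\psi$. Hence (3) is impossible for small $\varepsilon$.

2\. We argue as in the isolation lemma [17]. Choose $e$ with $\psi_e\ne0$. The vector $\psi$ is built from four edges and eight paths. Let the *type* of a path consist of its value of $\nu$ and of whether it uses $e$. Since the system is optimal, each of the eight paths is cheapest among the alternating paths of its type to its endpoint. So its cost, apart from the term with $\rho(e)$, is determined by its endpoint, its type and the other values of $\rho$.

Once these other values, the four edges and the eight types are fixed, (3) is a non-trivial linear equation for $\rho(e)$. Summing over all choices, the probability of a failure is at most $\mu\cdot\mu^4(2\mu+2)^8/R<1/\mu$. □

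**Theorem 2.10** *Let $G$ be a connected conservative undirected graph with real costs. All values $opt(v)$ can be computed deterministically in time*
$$O\Big(\sum_{v\in V}\deg(v)\,(neg(v)+1)\,\log^5 m\Big)=O\big((k+1)\,m\log^5 m\big).$$
*After that, a cheapest path to any given vertex can be listed in time $O(m)$.*

**Proof:** *The instance.* Replace each vertex $v$ by a path of $\deg(v)$ copies joined by zero-cost edges, and attach one original edge to each copy. The resulting graph $G_1$ is conservative and has degrees at most 3. Taking any copy of $s$ as the source, every copy of $v$ has the same $opt$ and $neg$ as $v$.

Form $G_2$ from $G_1$ by giving each edge $g$ a parallel *twin* of cost $|c(g)|$. Given an edge set of $G_2$, drop each pair consisting of an edge and its twin, and replace each remaining twin by its original. This keeps the parities of the degrees and does not increase the cost. Hence in $G_2$ every closed trail is non-negative, and every trail from $s$ to $a$ costs at least $opt(a)$.

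The vertices of $H$ are $r$ and the ends of the edges of $G_2$. Its edges are as follows.

- The two ends of each edge are joined by a free *external* edge of the same cost.
- The ends at each vertex of $G_2$ form a clique of zero-cost edges. In it, the end of each edge of $G_1$ is matched to the end of its twin. The other clique edges are free.
- The root $r$ is added to the clique of $s$, by free edges of cost zero.

We set $\nu=1$ exactly on the negative edges. The graph $H$ has bounded degrees, and $\mu=O(m)$.

The external edges of an alternating cycle form a closed trail of $G_2$, possibly empty. So $\lambda^*=0$, and this remains true after the perturbation. Now let $z$ be the end of an edge $g$ at a vertex $a$. The external edges of an alternating path to $z$ form a trail from $s$ to $a$ avoiding $g$.

Conversely, let $J$ be any such trail. One exists, since $G_2-g$ is connected. In each clique, the number of vertices other than $z$ that are not covered by the external edges of $J$ is even. So these edges extend, at no cost, to a perfect matching of $H-z$. Its symmetric difference with $M$ consists of an alternating path $P$ to $z$ and of alternating cycles. Hence $c(P)\le c(J)$ and $\nu(P)\le\nu(J)$. In particular, $H$ is an instance.

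*The slopes.* Suppose that $c(g)\ge0$. Take a cheapest path to $a$ in $G_1$ with $neg(a)$ negative edges. If it uses $g$, substitute the twin. It follows that the cheapest alternating paths to $z$ cost $opt(a)$, and one of them has $\nu\le neg(a)$.

Suppose that $g=ab$ is negative. A trail to $a$ avoiding $g$ extends by $g$ to $b$, so it costs at least $opt(b)+|c(g)|$. Take a cheapest path to $b$ in $G_1$ with $neg(b)$ negative edges. If it ends with $g$, delete $g$. Otherwise it avoids $g$, and we append the twin of $g$. In both cases the lower bound is attained. So some cheapest alternating path to $z$ has $\nu\le neg(b)$.

We run KOE with the costs $\hat c$ of Lemma 2.9(1). A cheapest path $P_0$ to $z$ at $\lambda=0$ satisfies the above bound on $\nu$. If $P$ is cheapest at some $\lambda>0$, then
$$\lambda\big(\nu(P)-\nu(P_0)\big)\le\hat c(P_0)-\hat c(P)\le0.$$
So $h(z)$ satisfies the same bound, and Theorem 2.8 gives the running time.

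*The output.* Let $z$ be the end of a twin at a copy of $v$. Then $opt(v)$ is the value of $d(z)$ at $\lambda=\varepsilon=0$. The path $P_z$ is listed by its recursive definition in time $O(m)$. Remove the twins from its external edges as above, and contract the copies. This gives an edge set of $G$ of cost at most $opt(v)$, which splits into a path from $s$ to $v$ and non-negative cycles. That path is cheapest. □

**Open questions:** Can the factor $\log^5 m$ be reduced, so as to match the bound $O((k+1)(m+n\log n))$ of BFD? Also, BFD settles a single target $v$ after at most $neg(v)+1$ rounds, whatever happens at the other vertices. We do not prove such a property for KOE. Given an upper bound $b$ on $neg(v)$ alone, can $opt(v)$ be found in time $\tilde O((b+1)m)$?

## 3 Minimum mean cycles in undirected and bidirected graphs

In a *bidirected* graph, each end of an edge has a sign. A cycle is a closed walk that passes through its vertices by pairs of ends of opposite signs. The minimum mean cycle problem has two versions: over cycles with no repeated vertex, and over cycles with no repeated edge [1]. Both include the problem for digraphs. In this section, costs are arbitrary real numbers, and the graph has no isolated vertices.

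**Theorem 3.1** *A minimum mean cycle can be found deterministically in time $O(nm\log^5 m)$, if any cycle exists. This holds for undirected graphs and for both versions in bidirected graphs.*

**Proof:** By subtracting a constant, we may assume that all costs are negative. For each vertex $v$, create a matched edge $v^+v^-$. For each edge $g$, create a matched edge joining two new vertices, which represent its ends.

Join an end of $g$ at $v$ to $v^+$ or to $v^-$, according to its sign. In the undirected case, join it to both. These free edges have cost $c(g)$ and $\nu=1$. Finally, join $r$ to all other vertices by free edges with $c=\nu=0$. Then every vertex has an alternating path, while $r$ lies on no alternating cycle.

An alternating cycle passes in turn through matched edges of vertices and matched edges of edges. So the alternating cycles correspond to the cycles with no repeated vertex or edge. Each edge $g$ of such a cycle contributes two free edges of cost $c(g)$. Hence the mean cost of the cycle is the ratio $c(K)/\nu(K)$ of the alternating cycle $K$.

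For the version with no repeated edge, we create two copies of each $v^+v^-$, with the same neighbors. The alternating cycles then correspond to the cycles with no repeated edge that pass each vertex at most twice. By [1, Lemma 3.1], every cycle with no repeated edge is an edge-disjoint union of such cycles. So the minimum mean is unchanged.

Run KOE with the costs $\hat c$ of Lemma 2.9(1). If an alternating cycle exists, then
$$\lambda^*=-\min_K \hat c(K)/\nu(K)>0.$$
By Theorem 2.6, the returned cycle attains this minimum. For small $\varepsilon$, it also minimizes $c(K)/\nu(K)$.

Every edge with $\nu=1$ is incident to one of at most $4n$ vertices $v^\pm$. Each of these meets at most one free edge of an alternating path. So $h\le4n$ at all vertices, while $\mu=O(m)$. Theorem 2.8 gives the time bound. □
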